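# On the Decentralized Primal Algorithm for Constrained Cooperative Multi-Agent Reinforcement Learning: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained cooperative multi-agent reinforcement learning (MARL) models a team that maximizes a common reward under safety constraints. Chen, Zhou and Huang (2024) showed that this problem can have a positive duality gap, and proved that a decentralized primal algorithm converges up to an error governed by an advantage gap. In this work, we prove their convergence theorem in three short steps, with their hyperparameters and constants at least as good as theirs. The proof needs no policy improvement bound, no perturbation analysis and no count of the nearly feasible iterates. It also reduces the non-vanishing optimality error by a factor of the effective horizon, and an example shows that the new coefficient is optimal. One further identity gives a faster rate. Finally, we show that their constraint bound for the primal-dual algorithm is false as stated, and prove a corrected form.

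## 1 Introduction

In constrained cooperative MARL, several agents choose their actions independently in a shared environment. They aim to maximize a discounted reward while keeping several discounted safety scores above given thresholds. With a single agent, the problem has zero duality gap (Altman, 1999). With several agents, the gap can be positive (Alatur et al., 2023; Chen et al., 2024).

To avoid this obstacle, Chen et al. (2024), hereafter CZH, proposed a primal algorithm. At each iteration, all agents take a natural policy gradient (NPG) step on a violated constraint, or on the reward if no violation is detected. The main convergence theorem of CZH, their Theorem 3, bounds the optimality gap and the constraint violation after $T$ iterations by

$$\mathcal O\Big(\sqrt{\frac{M}{T(1-\gamma)^5}}+\frac{\max_k\zeta_k}{(1-\gamma)^2}\Big),$$

where $M$ is the number of agents, $\gamma$ is the discount factor and $\zeta_k$ is an advantage gap. Their proof traces the effect of one update through the local policies, the joint policy, the state distributions and the value function. This raises two questions.

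***Q1:*** *Can the theorem be proved without comparing the values of consecutive policies?*

***Q2:*** *How much of the bound comes from that comparison, and how much is inherent in the algorithm?*

### 1.1 Our Contributions

We answer Q1 affirmatively. Theorem 1 gives a bound for every stepsize, and its complete proof is Appendix A. Substituting the hyperparameters of CZH recovers their Theorem 3 (Corollary 1), for which we also prove the sample complexity claim.

For Q2, we reduce the optimality error $2\zeta_0/(1-\gamma)^2$ to $\zeta_0/(1-\gamma)$ and show that this is sharp. With different hyperparameters, we also reduce the vanishing term by a factor of $\sqrt{M/(1-\gamma)}$ (Theorem 2).

Lastly, we give a short computation of the duality gap in the example of CZH and correct their primal-dual bound. This part is independent of the main proof.

### 1.2 Related Work

**Primal algorithms:** The closest work is CZH, whose proof is the only earlier one that we know for this theorem. It extends the analysis of the single-agent CRPO algorithm (Xu et al., 2021). Switching between objective and constraint steps goes back to Polyak (1967). Our last step is the classical argument with productive and non-productive iterations, as used by Bayandina et al. (2017).

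**Exponential weights in Markov decision processes:** Our bound on the normalizing constant is standard in online learning (Cesa-Bianchi and Lugosi, 2006). Even-Dar et al. (2009) combined a regret bound at each state with a performance difference identity, and the NPG regret lemma of Agarwal et al. (2021) follows the same idea. Jain et al. (2022) apply it to single-agent primal-dual methods. Fan et al. (2026) use the difference between global and local advantages to analyze a distributed primal-dual method, obtaining stationarity and feasibility guarantees. We do not claim these tools as new. Our contribution is to show that they replace the whole perturbation analysis of CZH and give a stronger result.

## 2 Constrained Cooperative MARL

The state space $\mathcal S$ and the joint action space $\mathcal A=\prod_{m=1}^M\mathcal A^{(m)}$ are finite. Let $\mathcal P$ be the transition kernel, $\rho$ the initial distribution, $\gamma\in(0,1)$ the discount factor and $H:=1/(1-\gamma)$. The agents use a product policy $\pi(a|s)=\prod_m\pi^{(m)}(a^{(m)}|s)$. The team-average reward $r_0$ and safety scores $r_1,\dots,r_K$ take values in $[0,1]$. The problem is

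$$\max_{\text{product }\pi}V_0(\pi)\quad\text{s.t.}\quad V_k(\pi)\ge\xi_k,\ \ k=1,\dots,K,\tag{1}$$

where $V_k(\pi):=\mathbb E_\pi[\sum_{i\ge0}\gamma^ir_k(s_i,a_i)\mid s_0\sim\rho]$. Let $\pi^*$ be an optimal solution, with occupation measure

$$\nu^*(s,a):=(1-\gamma)\sum_{i\ge0}\gamma^i\,\mathbb P_{\pi^*}(s_i=s,a_i=a).$$

We write $V_k(\pi;s)$ for the expected return from $s_0=s$. Fixing also $a_0=a$ gives $Q_k(\pi;s,a)$, and fixing only the component $a_0^{(m)}=a^{(m)}$ gives $Q_k^{(m)}(\pi;s,a^{(m)})$. All three lie in $[0,H]$. The global and local advantages are $A_k:=Q_k-V_k$ and $A_k^{(m)}:=Q_k^{(m)}-V_k$. The advantage gaps of CZH are

$$\zeta_k:=\sup_{s,a,\pi}\Big|A_k(\pi;s,a)-\sum_{m=1}^MA_k^{(m)}(\pi;s,a^{(m)})\Big|,\qquad \zeta:=\max_{1\le k\le K}\zeta_k.$$

## 3 Decentralized Primal Algorithm

**Algorithm 1** (Algorithm 2 of CZH). Start from a product policy $\pi_0$. For $t=0,\dots,T-1$:

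1. Test the constraints in any order, using estimates with $|\widehat V_k(\pi_t)-V_k(\pi_t)|\le\epsilon_2$. Let $k_t$ be the first index with $\widehat V_k(\pi_t)<\xi_k-\eta$, or let $k_t=0$ if there is none.
2. Using estimates with $|\widehat Q_{k_t}^{(m)}-Q_{k_t}^{(m)}|\le\epsilon_3$ in every entry, update each agent by
$$\pi_{t+1}^{(m)}(a^{(m)}|s)\propto\pi_t^{(m)}(a^{(m)}|s)\exp\big(\alpha\widehat Q_{k_t}^{(m)}(\pi_t;s,a^{(m)})\big).\tag{2}$$

Output $\pi_{\widetilde T}$, where $\widetilde T$ is uniform on $\mathcal N_0:=\{t:k_t=0\}$.

### 3.1 Reanalysis of the Primal Algorithm

Let $D\in(0,\infty)$ be any upper bound on $\mathbb E_{s\sim\nu^*}\mathrm{KL}[\pi^*(\cdot|s)\|\pi_0(\cdot|s)]$. CZH use this expectation itself. For uniform $\pi_0$, one can take $D=\ln|\mathcal A|$.

**Theorem 1.** *Let $\alpha>0$ and $T\ge1$, and define*

$$\delta:=\frac{HD}{\alpha T}+M\alpha H^3+2MH\epsilon_3.\tag{3}$$

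*If $\eta\ge\delta+\epsilon_2+H\zeta$, then every run of Algorithm 1 has $\mathcal N_0\ne\emptyset$ and satisfies*

$$V_0(\pi^*)-\mathbb E_{\widetilde T}V_0(\pi_{\widetilde T})\le\delta+H\zeta_0,\tag{4}$$

$$\xi_k-V_k(\pi_t)\le\eta+\epsilon_2\qquad\text{for all }t\in\mathcal N_0,\ 1\le k\le K.\tag{5}$$

**Corollary 1** (Theorem 3 of CZH). *Let $\epsilon:=\sqrt{MDH^5/T}$ and choose*

$$\alpha=\sqrt{\frac{D}{MTH^3}},\qquad\epsilon_2=\epsilon,\qquad\epsilon_3=\sqrt{\frac{D}{MTH}},\qquad\eta=8\epsilon+2H^2\zeta.$$

*Then*

$$V_0(\pi^*)-\mathbb E_{\widetilde T}V_0(\pi_{\widetilde T})\le4\epsilon+H\zeta_0,\qquad\max_{1\le k\le K}\big(\xi_k-V_k(\pi_{\widetilde T})\big)_+\le9\epsilon+2H^2\zeta.$$

*With model-based policy evaluation from a generative model, $\mathcal O(\epsilon^{-2})$ samples, and hence $\mathcal O(\epsilon^{-4})$ samples, suffice at any fixed confidence level.*

These are the hyperparameters (27)–(30) of CZH, with $\eta$ in the form used in their theorem statement and proof. As in CZH, the sample count displays only the dependence on $\epsilon$.

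**Comparison with the existing art.** CZH obtain the optimality gap $7\epsilon+2H^2\zeta_0$, the same constraint bound and the sample count $\mathcal O(\epsilon^{-4})$. Their proof takes $T$ large enough that $\alpha\le1$, which we do not require. Our constraint bound holds for every possible output, so it also gives their bounds on expected violations and on weighted sums of violations.

**Proof logic.** Both proofs telescope a KL divergence, so both must bound the normalizing constant in (2). CZH bound its logarithm through the improvement $V_{k_t}(\pi_{t+1})-V_{k_t}(\pi_t)$ under a changed initial distribution. They then control this improvement by perturbation bounds for softmax maps, product policies and occupation measures (their Lemmas 2 and 3).

We use only the fact that, after centering, the normalizing constant is an exponential moment of independent, bounded, mean-zero variables. This takes one line, Eq. (6), and does not involve the transition kernel. Telescoping then produces a nonpositive sum in which every constraint step contributes a positive term. Deleting these terms finishes the proof, without the two-case argument on $|\mathcal N_0|$ used by Xu et al. (2021) and CZH.

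### 3.2 Sharper Rate and Tightness

**Theorem 2.**

*(a) Theorem 1 remains true with $M\alpha H^3$ replaced by $\alpha H^3$ in (3). In particular, let $\epsilon':=H^2\sqrt{D/T}$ and choose $\alpha=\epsilon'/H^3$, $\epsilon_2=\epsilon'$, $\epsilon_3=\epsilon'/(2MH)$ and $\eta=4\epsilon'+H\zeta$. Then the optimality gap is at most $3\epsilon'+H\zeta_0$, and each constraint violation is at most $5\epsilon'+H\zeta$.*

*(b) For every $\gamma\in(0,1)$ and $p\in(0,\frac12]$, there are a two-agent problem with $\zeta_0=1$ and a full-support $\pi_0$ such that, under exact evaluation, every iterate has optimality gap $(1-p)^2H\zeta_0$.*

Letting $T\to\infty$ and then $p\to0$ shows that the term $H\zeta_0$ in (4) cannot be multiplied by any constant below one.

## 4 Duality Gap and Primal-Dual Algorithm

Define $L(\pi,\lambda):=V_0(\pi)+\sum_{k\ge1}\lambda_k(V_k(\pi)-\xi_k)$ and $d(\lambda):=\max_{\text{product }\pi}L(\pi,\lambda)$. The duality gap is $\Delta:=\inf_{\lambda\ge0}d(\lambda)-V_0(\pi^*)$.

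**Fact 1** (CZH). *There is an instance of (1) with $\Delta=\frac34$.*

For the primal-dual algorithm, assume as in the proof of CZH that $\xi_k\ge0$, and that some product policy $\widetilde\pi$ satisfies $V_k(\widetilde\pi)\ge\xi_k+c_k$ with all $c_k>0$. Their hyperparameters are

$$\bar\lambda_k=\frac{2(H+\Delta)}{c_k},\qquad B=H\sqrt{\frac{K\|\bar\lambda\|_2^2}{2T}},\qquad\beta=\frac{B}{KH^2},\qquad\epsilon_2=\frac{B}{\sqrt K\|\bar\lambda\|_1}.$$

Starting from $\lambda_0=0$, the algorithm picks $\pi_t$ with $L(\pi_t,\lambda_t)\ge d(\lambda_t)-B$. It obtains $\lambda_{t+1}$ by projecting $\lambda_t-\beta(\widehat V(\pi_t)-\xi)$ onto $\prod_k[0,\bar\lambda_k]$, where each $\widehat V_k$ has error at most $\epsilon_2$. The output index $\widetilde T$ is uniform on $\{0,\dots,T-1\}$.

Theorem 2 of CZH asserts an optimality gap of at most $7B$, together with

$$\sum_k\bar\lambda_k\,\mathbb E_{\widetilde T}\big(\xi_k-V_k(\pi_{\widetilde T})\big)_+\le22B+2\Delta.\tag{$*$}$$

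After their Eq. (26), the proof substitutes a multiplier that depends on $t$ into an inequality derived for a fixed multiplier. The following result shows that the statement itself must change.

**Proposition 1.** *Inequality $(*)$ can fail, even when $M=1$ and $\Delta=0$. However, every run satisfies*

$$V_0(\pi^*)-\mathbb E_{\widetilde T}V_0(\pi_{\widetilde T})\le5B-\Delta,\qquad\sum_k\bar\lambda_k\big(\xi_k-\mathbb E_{\widetilde T}V_k(\pi_{\widetilde T})\big)_+\le10B.$$

The corrected bound allows violations to cancel across iterations, a known limitation of primal-dual guarantees (Müller et al., 2024).

## 5 Conclusion

We have derived the convergence of the decentralized primal algorithm from an exponential moment bound, a telescoping sum and a sign comparison. The argument recovers the theorem of CZH and identifies the exact worst-case coefficient of the advantage gap in the optimality bound.

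# Appendix

## A Proof of Theorem 1

Let $g_t:=V_{k_t}(\pi^*)-V_{k_t}(\pi_t)$. The first two steps prove Eq. (8) below. If $\alpha H>1$, that inequality is immediate because $g_t\le H\le\delta$. We therefore assume $\alpha H\le1$ in these two steps.

**Step 1: One update.** Fix $t$ and $s$, and let $\mathbb E$ denote expectation over $a\sim\pi_t(\cdot|s)$. The variables $X_m(a):=A_{k_t}^{(m)}(\pi_t;s,a^{(m)})$ are independent, have mean zero and satisfy $|X_m|\le H$. Put $F:=\sum_mX_m$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\ln\mathbb Ee^{\alpha F}=\sum_m\ln\mathbb Ee^{\alpha X_m}\le\alpha^2\sum_m\mathbb EX_m^2\le M\alpha^2H^2.\tag{6}$$

Subtracting $V_{k_t}(\pi_t;s)$ from each $\widehat Q_{k_t}^{(m)}$ does not change (2). Multiplying the $M$ updates therefore gives $\pi_{t+1}(a|s)\propto\pi_t(a|s)e^{\alpha\widehat F(a)}$ with $|\widehat F-F|\le M\epsilon_3$. Whenever $\pi_t(a|s)>0$,

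$$\ln\frac{\pi_{t+1}(a|s)}{\pi_t(a|s)}=\alpha\widehat F(a)-\ln\mathbb Ee^{\alpha\widehat F}\overset{(i)}{\ge}\alpha\big(A_{k_t}(\pi_t;s,a)-\zeta_{k_t}-2M\epsilon_3-M\alpha H^2\big),\tag{7}$$

where (i) replaces $\widehat F$ by $F$ in both terms, and then uses (6) and the definition of $\zeta_{k_t}$.

**Step 2: Telescoping.** The Bellman equation gives the performance difference identity (Kakade and Langford, 2002):

$$H\,\mathbb E_{\nu^*}A_k(\pi;s,a)=\mathbb E_{\pi^*}\sum_{i\ge0}\gamma^i\big[r_k(s_i,a_i)+\gamma V_k(\pi;s_{i+1})-V_k(\pi;s_i)\big]=V_k(\pi^*)-V_k(\pi).$$

Since $D<\infty$ and (2) preserves supports, every $\pi_t$ is positive on the support of $\nu^*$. Hence

$$D\overset{(i)}{\ge}\mathbb E_{\nu^*}\ln\frac{\pi^*}{\pi_0}-\mathbb E_{\nu^*}\ln\frac{\pi^*}{\pi_T}=\sum_{t=0}^{T-1}\mathbb E_{\nu^*}\ln\frac{\pi_{t+1}}{\pi_t}\overset{(ii)}{\ge}\alpha\sum_{t=0}^{T-1}\Big(\frac{g_t}{H}-\zeta_{k_t}-2M\epsilon_3-M\alpha H^2\Big),$$

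where (i) uses the nonnegativity of KL divergence, and (ii) uses (7) and the identity above. By the definition (3) of $\delta$, this says

$$\sum_{t=0}^{T-1}\big(g_t-H\zeta_{k_t}-\delta\big)\le0.\tag{8}$$

**Step 3: Deleting the constraint steps.** If $k_t\ne0$, then $\pi_t$ failed test $k_t$, while $\pi^*$ is feasible. Thus

$$g_t\ge\xi_{k_t}-V_{k_t}(\pi_t)>\eta-\epsilon_2\ge H\zeta_{k_t}+\delta,$$

so the $t$-th term of (8) is strictly positive. Consequently $\mathcal N_0$ is nonempty, and its terms have a nonpositive sum. Dividing that sum by $|\mathcal N_0|$ gives (4). For $t\in\mathcal N_0$, all tests were passed, so $V_k(\pi_t)\ge\widehat V_k(\pi_t)-\epsilon_2\ge\xi_k-\eta-\epsilon_2$. This is (5). $\square$

## B Proof of Corollary 1

**Convergence rates.** The chosen hyperparameters give $\delta=\epsilon+\epsilon/H+2\epsilon/H^2\le4\epsilon$. Thus $\eta\ge\delta+\epsilon_2+H\zeta$, and Theorem 1 yields both bounds.

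**Sample complexity.** A query at $(s,a)$ returns the scores and a draw from $\mathcal P(\cdot|s,a)$. Query each pair $N$ times, form the empirical kernel $\widehat{\mathcal P}$, and evaluate all policies in this one model. This is the plug-in estimator of Li et al. (2020).

For each $v\in\{\pm1\}^{\mathcal S}$, Hoeffding's inequality bounds the probability of $\langle v,(\widehat{\mathcal P}-\mathcal P)(\cdot|s,a)\rangle>\tau$ by $e^{-N\tau^2/2}$. Take $N=\lceil2\tau^{-2}\ln(2^{|\mathcal S|}|\mathcal S||\mathcal A|/\kappa)\rceil$. By a union bound, with probability at least $1-\kappa$ every row of $\widehat{\mathcal P}-\mathcal P$ has $\ell_1$ norm at most $\tau$.

On this event, we use the simulation argument of Kearns and Singh (2002). For every policy and every $k$, subtracting the Bellman equations gives

$$\|\widehat Q_k-Q_k\|_\infty=\gamma\big\|(\widehat{\mathcal P}-\mathcal P)V_k+\widehat{\mathcal P}(\widehat V_k-V_k)\big\|_\infty\le H\tau+\gamma\|\widehat Q_k-Q_k\|_\infty.$$

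Hence $\|\widehat Q_k-Q_k\|_\infty\le H^2\tau$. The same bound holds for $V_k(\pi)$ and $Q_k^{(m)}$, which are averages of $Q_k$. Choosing $\tau=\min(\epsilon_2,\epsilon_3)/H^2=\epsilon/(MH^5)$ meets the accuracy requirements of all iterations simultaneously, using $|\mathcal S||\mathcal A|N=\mathcal O(\epsilon^{-2})$ samples. If $\rho$ can only be sampled, treat it as one more row and halve $\tau$. $\square$

The count of CZH charges $\mathcal O(\epsilon^{-2})$ new samples to each of the $T=\mathcal O(\epsilon^{-2})$ iterations. Reusing the model makes this unnecessary.

## C Proof of Theorem 2

**(a)** In the notation of Step 1, let $X(a):=A_{k_t}(\pi_t;s,a)$. Then $X_m=\mathbb E[X\mid a^{(m)}]$, so $F$ is the Hájek (1968) projection of $X$. We have $\mathbb E[XX_m]=\mathbb EX_m^2$ and, by independence, $\mathbb EF^2=\sum_m\mathbb EX_m^2$. Therefore

$$\sum_m\mathbb EX_m^2=\mathbb EX^2-\mathbb E(X-F)^2\le H^2.$$

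This removes $M$ from the right side of (6). The rest of Appendix A, including the case $\alpha H>1$, goes through with this replacement. The stated hyperparameters give $\delta=3\epsilon'$.

**(b)** Take one state, two agents with actions in $\{0,1\}$, the trivial constraint $r_1\equiv0$, $\xi_1=0$, and

$$r_0(a)=(a^{(1)}-p)(a^{(2)}-p)+p(1-p)\in\{0,\,p,\,1-p\}.$$

If the agents play 1 with probabilities $x$ and $y$, then $A_0-A_0^{(1)}-A_0^{(2)}=(a^{(1)}-x)(a^{(2)}-y)$. Hence $\zeta_0=1$.

Start at $x=y=p$. All local advantages vanish there, so (2) never changes the policy. Its value is $Hp(1-p)$, whereas always playing $(1,1)$ attains the optimal value $H(1-p)$. The difference is $H(1-p)^2$. $\square$

## D Proof of Fact 1

Example 1 of CZH has one state, two agents with binary actions, $\gamma=\frac12$ and $\xi_1=\xi_2=\frac18$. Its scores are $r_1=\mathbf 1\{a=(0,0)\}$, $r_2=\mathbf 1\{a=(1,1)\}$ and $r_0=r_1+r_2$.

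Let the agents play 0 with probabilities $p$ and $q$, and put $x=\sqrt{pq}$, $y=\sqrt{(1-p)(1-q)}$. Feasibility means $x,y\ge\frac14$, and Cauchy–Schwarz gives $x+y\le1$. Both numbers thus lie in $[\frac14,\frac34]$, where $z^2\le z-\frac3{16}$. Hence $V_0=2(x^2+y^2)\le\frac54$, with equality at $p=q=\frac14$.

The average of $L(\cdot,\lambda)$ over the policies $p=q=0$ and $p=q=1$ is $2+\frac78(\lambda_1+\lambda_2)$. So $d(\lambda)\ge2=d(0)$, and $\Delta=2-\frac54=\frac34$. $\square$

## E Proof of Proposition 1

**Counterexample.** Take one agent, one state, $a\in\{0,1\}$, $r_0=a$, $r_1=1-a$, $\gamma=\frac12$ and $\xi_1=c_1=1$. Then $V_0(\pi^*)=1$ and $d(\lambda)=\max(2-\lambda,\lambda)$. Thus $\Delta=0$, $\bar\lambda_1=4$ and $\beta=\sqrt{2/T}$.

Use exact evaluation and the exact maximizer that plays 1 if $\lambda_t<1$ and plays 0 otherwise. For $T\ge2$, the multiplier stays in $[0,2]$. It rises by $\beta$ in the first case and falls by $\beta$ in the second. Since $\lambda_T\ge\lambda_0$, at least half of the iterates play 1, and each of these violates the constraint by 1. The left side of $(*)$ is therefore at least 2, while its right side tends to 0.

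**Corrected bounds.** We use the projected gradient regret argument of Zinkevich (2003). Since $\epsilon_2\le H$ and $\xi_k\in[0,H]$, we have $\|\widehat V(\pi_t)-\xi\|_2^2\le4KH^2$. Fix $\lambda\in\prod_k[0,\bar\lambda_k]$. Nonexpansiveness of the projection gives

$$\|\lambda_{t+1}-\lambda\|_2^2\le\|\lambda_t-\lambda\|_2^2-2\beta\langle\lambda_t-\lambda,\widehat V(\pi_t)-\xi\rangle+4\beta^2KH^2.$$

Telescoping and replacing $\widehat V$ by $V$, we obtain

$$\frac1T\sum_t\big[L(\pi_t,\lambda_t)-L(\pi_t,\lambda)\big]\le\frac{\|\bar\lambda\|_2^2}{2\beta T}+2\beta KH^2+\epsilon_2\|\bar\lambda\|_1\le4B.$$

With $d^*:=V_0(\pi^*)+\Delta$, the choice of $\pi_t$ then implies

$$\mathbb E_{\widetilde T}L(\pi_{\widetilde T},\lambda)\ge d^*-5B.\tag{9}$$

Taking $\lambda=0$ proves the first bound.

The function $d$ is continuous and satisfies $d(\lambda)\ge L(\widetilde\pi,\lambda)\ge\sum_kc_k\lambda_k$. It therefore has a minimizer $\lambda^*$, and $\lambda_k^*\le d^*/c_k\le\bar\lambda_k/2$. Put $v_k:=\xi_k-\mathbb E_{\widetilde T}V_k(\pi_{\widetilde T})$, and apply (9) with $\lambda_k=\lambda_k^*+\frac12\bar\lambda_k\mathbf 1\{v_k>0\}$. Since $L(\pi_t,\lambda^*)\le d^*$ for all $t$,

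$$\frac12\sum_k\bar\lambda_k(v_k)_+=\mathbb E_{\widetilde T}\big[L(\pi_{\widetilde T},\lambda^*)-L(\pi_{\widetilde T},\lambda)\big]\le5B.\qquad\square$$
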